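# The Price of Anarchy of LLM Personalization: Scaling Exponents, Congestion, and Peak Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who personalize a Large Language Model (LLM) on shared hardware choose an algorithm and a sample size without regard for the delay they cause others. How much does this cost, and what can a platform do about it?

We show that the answer is governed by one statistical quantity, the scaling exponent $\alpha$ of the learning curves. In steady state, the worst-case price of anarchy over all congestion functions, networks, menus, and user populations is exactly $1+\alpha$. Our main theorem allows demand to vary arbitrarily over time, and compares equilibrium with a clairvoyant planner who also controls the schedule. If each job occupies at most $k$ resources, the price of anarchy is
$$(1+o(1))\,\frac{(1+\alpha)^{1+\alpha}}{\alpha^{\alpha}}\,(\ln k)^{\alpha}\qquad\text{as }k\to\infty,$$
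which is $(4+o(1))\ln k$ at the parametric rate. No time-invariant prices improve this worst case. We also bound the exponents of fine-tuning and in-context learning. In the linear model of Zhang, Yang, and Bergemann with linear information growth, their worst-case steady-state ratios are $2$ and $3$, respectively.

## 1 Introduction

Zhang, Yang, and Bergemann (2026), henceforth ZYB, model LLM personalization as a congestion game. Each user chooses between Supervised Fine-Tuning (SFT) and In-Context Learning (ICL), selects a number of samples, and waits longer when others request more. ZYB characterize the equilibrium and study the platform's profit. They observe that congestion in this market depends on properties of the learning algorithms as well as on the infrastructure, but they do not measure the resulting loss.

We take up three questions:

- **Q1.** Which property of a personalization algorithm determines the harm done by congestion?
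- **Q2.** How far can equilibrium be from the best use of the same hardware, in steady state and under peak loads?
- **Q3.** How much of this gap can a platform close with prices, quotas, or menus?

Classical theory gives little reason to expect a bound. With unrestricted congestion functions, selfish routing can be arbitrarily inefficient even on two links. Here users also choose how much to demand, and switching between algorithms makes their problems nonconvex. Under peak loads, a planner can moreover move work into idle periods.

**Main Results.** First, we identify the relevant property (Section 3). A learning curve has exponent at most $\alpha$ if dividing the sample size by any $z\ge1$ multiplies the error by at most $z^\alpha$. Tuned SFT with any convex penalty has exponent at most one. Linear ICL with a mismatched prior can have exponent close to two, and ICL that identifies one of two tasks has no finite exponent (Proposition 1).

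Second, we determine the price of anarchy (Section 4). In steady state it is $1+\alpha$, with an exact refinement for every class of congestion functions (Theorem 2). Under time-varying demand it is asymptotic to $(1+\alpha)^{1+\alpha}\alpha^{-\alpha}(\ln k)^\alpha$, where $k$ bounds the number of resources that one job uses at once (Theorem 4). The upper bound is explicit for every $k$. It does not depend on the arrival pattern, the horizon, the congestion functions, or the total number of resources.

Third, we study the platform's instruments (Section 5). A markup $\mu$ multiplies these bounds by at most $\mu^{\alpha/(1+\alpha)}$ (Proposition 5). Time-invariant prices cannot remove the peak-load loss (Theorem 6). With private stakes, no menu of quotas and tariffs guarantees users a factor below $1+\alpha$ (Proposition 7).

**Related Literature.** Our steady-state model extends that of ZYB from one resource to many. Bergemann et al. (2025) study LLM pricing. Artola Velasco et al. (2026) study inefficiency arising from providers' compute choices, and Qiu et al. (2026) study competition between congested providers. We study inefficiency arising from users' choices.

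The steady-state analysis builds on Roughgarden and Tardos (2002) and uses the parameter $\beta$ of Correa et al. (2004). Chau and Sim (2003) and Cole et al. (2012) treat elastic demand. Theorem 2 is a short extension of this method. Its added ingredient is that a learning curve limits the share of cost that users spend waiting.

Our time-varying model uses the proportionally fair rates of Kelly et al. (1998). The closest technical work concerns scheduling with speed augmentation. Im et al. (2018) showed that nonclairvoyant schedulers need more than constant speed under general packing constraints, and Jäger et al. (2026) identify classes in which constant speed suffices. The preprint *Nonclairvoyant Polytope Scheduling via Monotone Prices* (2027) shows that logarithmic speed makes proportional fairness constant-competitive on general polytopes. Exchanging speed for a power-law cost is familiar from speed scaling (Andrew et al., 2010). These results suggest a logarithmic order, but they take job sizes as given. In Theorem 4, sizes and algorithms are strategic and congestion functions are arbitrary. The leading constant is exact, and the lower bound must be sustained as an equilibrium.

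**Roadmap.** Section 2 presents the models, and Section 3 bounds the exponents. Section 4 gives the efficiency theorems, Section 5 considers the platform, and Section 6 concludes. All proofs are in the appendices.

## 2 Models of LLM Serving on Shared Infrastructure

### 2.1 Serving Plans and Learning Curves

The platform has a finite set $\mathcal E$ of resources, such as GPUs, memory pools, and links. Resource $e$ has a continuous, nondecreasing congestion function $h_e:[0,\infty)\to[0,\infty)$. We call its value the *latency* of $e$.

A *plan* $a$ is an algorithm together with a placement on the hardware, and the set $\mathcal A$ of plans is finite. Per sample, plan $a$ uses $R_{a,e}\ge0$ units of resource $e$, takes base time $\ell_a\ge0$, and has operating cost $c_a\ge0$ and price $p_a\ge0$. The *width* of the game is the largest number of resources used by one plan. At loads $(R_e)$, one sample takes time
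$$P_a=\ell_a+\sum_e R_{a,e}\,h_e(R_e).\tag{1}$$

Users form a finite atomless measure space $(\mathcal T,T)$. We represent mixing by splitting the mass of a type. User $t$ incurs error $E_a(t,N)\in[0,\infty]$ from $N\ge0$ samples under plan $a$, and an unavailable plan has infinite error. All functions are measurable.

**Definition 1 (Scaling Exponent).** A curve $E$ has *exponent at most* $\alpha>0$ if
$$E(sN)\le s^{-\alpha}E(N)\qquad\text{for all }N\ge0,\ 0<s\le1.\tag{2}$$
A game has exponent at most $\alpha$ if all its curves do. Throughout, $\gamma=\alpha/(1+\alpha)$.

For a positive, continuous, piecewise smooth curve, (2) says that the elasticity $-NE'(N)/E(N)$ is at most $\alpha$. Error floors, plateaus, and nonconvex curves are allowed.

### 2.2 Two Continuum User Models

**Steady State.** An *outcome* assigns a plan $a(t)$ and a sample size $N(t)$ to each user, with finite loads $R_e=\int R_{a(t),e}N(t)\,dT$. A user who chooses $(a,N)$ waits $F_a(t,N)=NP_a$, and we write $F(t)$ for her realized wait. The game of ZYB is the case of one resource, with $\ell_a=0$, $c_a=R_a$, and $p_a=pR_a$.

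**Time-Varying Demand.** Now $\ell_a>0$, and user $t$ arrives at an arbitrary time $r(t)$. An *outcome* assigns her a plan $a(t)$, a finite wait $F(t)$, and a processing rate $x_t(\tau)\ge0$ that vanishes outside $[r(t),r(t)+F(t)]$. Sample sizes and loads are
$$N(t)=\int x_t(\tau)\,d\tau,\qquad R_e(\tau)=\int R_{a(t),e}\,x_t(\tau)\,dT.$$
These loads determine $P_a(\tau)$ through (1), and feasibility requires
$$x_t(\tau)\,P_{a(t)}(\tau)\le1.\tag{3}$$
In particular, loads are bounded. A planner may pause or slow any job. Without a planner, jobs run at the full rate from arrival, so a user who chooses $(a,N)$ waits the time $F_a(t,N)$ defined by
$$\int_{r(t)}^{r(t)+F_a(t,N)}\frac{d\tau}{P_a(\tau)}=N.$$

In both models, the *social cost* of an outcome is
$$\mathrm{SC}=\int\big[E_{a(t)}(t,N(t))+F(t)+c_{a(t)}N(t)\big]\,dT,$$
and $\mathrm{OPT}$ is its infimum over outcomes.

**Definition 2 (Equilibrium).** An outcome with finite social cost is an *equilibrium* if almost every user is served at the full rate and, given the loads, minimizes $E_a(t,N)+F_a(t,N)+p_aN$ over $(a,N)$.

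The *price of anarchy* of a class of games is the supremum of $\mathrm{SC}/\mathrm{OPT}$ over its equilibria. Prices equal operating costs unless we say otherwise.

## 3 Statistical Analysis of Scaling Exponents

Write $\nu\in(0,1]$ for the information-growth exponent of ZYB. Their error formulas (ZYB, Section 4.1) can be rearranged as
$$E_{\rm SFT}(N)=\frac{b_1}{N^\nu+b_2}+\frac{b_3}{N^\nu},\qquad E_{\rm ICL}(N)=\frac{b_4}{N^\nu+b_5}+\frac{b_6}{(N^\nu+b_5)^2}+b_7,\tag{4}$$
with nonnegative constants $b_i$. As the mismatch between the pretraining mean and the task grows, $b_6$ tends to infinity while $b_4,b_5,b_7$ stay fixed.

To cover nonlinear algorithms, consider also a task $\theta\in\mathbb R^d$ observed through $Y=\theta+Z/\sqrt N$. Up to scaling, this is the sufficient statistic of Gaussian regression with an isotropic design.

**Proposition 1 (Exponents of SFT and ICL).**

1. *The curves in (4) have exponents at most $\nu$ and $2\nu$, respectively. Neither bound can be lowered uniformly in the parameters.*
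2. *Let $(\theta,Z)$ have any fixed law, let $\phi:\mathbb R^d\to\mathbb R$ be convex, and let $\hat\theta_\lambda$ minimize $\frac12\|Y-\vartheta\|^2+\lambda\phi(\vartheta)$ over $\vartheta$. The tuned SFT error $\inf_{\lambda\ge0}\mathbb E\|\hat\theta_\lambda-\theta\|^2$ has exponent at most $1$.*
3. *Let $Z$ be standard Gaussian and independent of $\theta$. The Bayesian ICL error $\mathbb E\|\mathbb E[\theta\mid Y]-\theta\|^2$ has exponent at most $1$ if the prior is log-concave. It decays exponentially if $\theta$ is uniform on $\{-1,1\}$.*

The last case is the simplest form of task identification, one interpretation of ICL (Xie et al., 2021).

## 4 Efficiency of the LLM-Serving Congestion Game

### 4.1 Steady State

For a class $\mathcal H$ of congestion functions, not all identically zero, let
$$\beta=\sup\Big\{\frac{y\,(h(x)-h(y))}{x\,h(x)}:\ h\in\mathcal H,\ 0\le y\le x,\ xh(x)>0\Big\}\in[0,1].$$

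**Theorem 2 (Steady-State Price of Anarchy).**

1. *For steady-state games with exponent at most $\alpha$ and congestion functions in $\mathcal H$, the price of anarchy is exactly $1/(1-\gamma\beta)$. For unrestricted congestion functions it is exactly $1+\alpha$.*
2. *Fix one curve $E$ shared by all users, and consider games with one plan and one resource. If $E$ is positive, decreasing, convex, and differentiable on $(0,\infty)$, their price of anarchy is $1+\sup_N(-NE'(N)/E(N))$. If $E$ is positive, finite, and continuous on $[0,\infty)$ and decays faster than every power, it is infinite.*

The fraction of cost that can be wasted is the product of a statistical factor $\gamma$ and an infrastructure factor $\beta$. For the quadratic congestion used by ZYB, $\beta=2/(3\sqrt3)$. The ratio is then below $1.24$ when $\alpha=1$ and below $1.35$ when $\alpha=2$.

> **Finding 1:** Worst-case inefficiency depends on how steeply an algorithm learns, whatever its compute per sample. For the curves (4) with $\nu=1$, the ratio is $2$ for SFT and $3$ for ICL. For task identification it is unbounded.

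### 4.2 Time-Varying Demand

**Proposition 3 (Existence of Equilibrium).** *Suppose types form a compact metric space, arrival times and error curves are jointly continuous, and $\sup_t\min_aE_a(t,0)<\infty$. Then the time-varying game has an equilibrium at any prices.*

Let $\mathrm{PoA}_k(\alpha)$ be the price of anarchy of time-varying games with width at most $k$ and exponent at most $\alpha$. Define
$$K_\alpha=\frac{(1+\alpha)^{1+\alpha}}{\alpha^\alpha},\qquad \Lambda_k=\min_{0<\varepsilon\le1/3}\frac{\ln(k/\varepsilon)}{(1-\varepsilon)^2}.$$
Then $\Lambda_1<2.5$ and $\Lambda_k=(1+o(1))\ln k$.

**Theorem 4 (Price of Anarchy under Peak Loads).** *For all $\alpha>0$ and $k\ge1$,*
$$\mathrm{PoA}_k(\alpha)\le K_\alpha\Lambda_k^{\alpha}.$$
*The bound is asymptotically exact: for every $\alpha>0$,*
$$\lim_{k\to\infty}\frac{\mathrm{PoA}_k(\alpha)}{(\ln k)^\alpha}=K_\alpha.$$
*The lower bound holds with finitely many types, one available plan per type, convex learning curves, and convex congestion functions. If users only come within a factor $\kappa\ge1$ of their best-response costs, the upper bound holds with an extra factor $\kappa^{1+\alpha}$.*

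For the upper bound, each user considers the planner's plan with a fraction of the planner's samples. The difficulty is that the planner may serve her during a brief lull, whereas she must run through whatever follows it. We therefore charge each instant for the congestion in the windows that begin there. The usual maximal average is not bounded in $L^1$. A job can, however, sit out the worst $\varepsilon/k$ fraction of a window on each of its resources. Once these fractions are discarded, the total charge is only $\ln(k/\varepsilon)$ times the equilibrium delay.

For the lower bound, users arrive on many nested time scales. In equilibrium, all scales crowd onto a resource at the same rare moments, and each job is almost always held up by one of its resources. The planner gives each scale its own share of the idle time.

The last sentence of Theorem 4 also covers users who cannot forecast congestion. Suppose a user has one plan and a continuous, nonincreasing curve, and stops when her outlay of time and money equals her current error. Stopping earlier leaves at least that error, and stopping later costs at least that outlay. Her rule therefore has $\kappa=2$.

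> **Finding 2:** Under peak loads, the worst-case loss depends on how widely jobs are spread across the hardware. It stays bounded for jobs that use a few resources each, and grows as $(\ln k)^\alpha$ for jobs that use $k$.

## 5 Prices and Menus of the Platform

**Markups and Menu Effects.** Let $\rho$ denote the applicable upper bound, either $1/(1-\gamma\beta)$ or $K_\alpha\Lambda_k^\alpha$.

**Proposition 5 (Markups and Additional Algorithms).**

1. *If $c_a\le p_a\le\mu c_a$ for all $a$, with $\mu\ge1$, then the users' total equilibrium cost, including payments, is at most $\mu^\gamma\rho\cdot\mathrm{OPT}$.*
2. *At cost pricing, adding plans raises equilibrium social cost by at most the factor $\rho$ of the enlarged game. In steady state, adding an algorithm with pointwise no larger error can raise every user's cost by a factor arbitrarily close to $1+\alpha$.*

Part 1 applies at any price $p\ge1$ in the game of ZYB, with $\mu=p$. Part 2 complements their theorem that, given a sufficient compute gap, offering SFT cannot reduce profit.

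**Limits of Flat Prices.** In a smooth, convex steady state, Pigouvian prices restore efficiency. Under peak loads, prices that are fixed over time do not improve even the leading constant.

**Theorem 6 (Flat Prices Do Not Improve the Worst Case).** *For every $\alpha>0$ there are time-varying games with width at most $k$ and exponent at most $\alpha$ in which every price vector $p\in[0,\infty)^{\mathcal A}$ admits an equilibrium with*
$$\mathrm{SC}\ge(1-o(1))\,K_\alpha(\ln k)^\alpha\cdot\mathrm{OPT}.$$

**Limits of Quotas and Tiers.** Consider a unit mass of users with errors $vN^{-\alpha}$, where the stake $v$ is private, and suppose capacity limits the mean sample size to one. A *scheme* lets users select from a menu of lotteries over sample sizes and nonnegative outlays of time or money. Rate limits, priority tiers, and nonlinear tariffs are all schemes. Let $E^*$ be the least mean error attainable with known stakes.

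**Proposition 7 (A Barrier for All Schemes).** *Let $\Pr(v>z)=z^{-\eta}$ for $z\ge1$, where $\eta>1/(1+\alpha)$. Then $0<E^*<\infty$, and every scheme that respects capacity leaves users a mean cost of at least $E^*/\eta$.*

As $\eta\downarrow1/(1+\alpha)$, this factor tends to $1+\alpha$.

> **Finding 3:** Flat prices cannot remove the worst-case peak-load loss. In steady state, no scheme offers users a better worst-case factor than unpriced congestion does.

## 6 Discussion and Conclusion

When learning curves are no steeper than a power law, a user can give up much of her compute at a bounded cost in accuracy. This option limits the harm that others can do to her. It yields the factor $1+\alpha$ in steady state and, asymptotically, $K_\alpha(\ln k)^\alpha$ under peak loads.

The results have limits. They compare total costs, and do not bound ratios of surplus over the pretrained model. Like ZYB, we assume a common value of time. The constant in Theorem 4 is exact only as $k\to\infty$, and the instances that approach it are very large. Theorems 4 and 6 concern the worst equilibrium. The exact value of $\mathrm{PoA}_1(\alpha)$ and the efficiency of the best equilibrium remain open.

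## Appendix A. Proof of Proposition 1

**Part 1.** With $x=N^\nu$, both $xE_{\rm SFT}$ and $x^2E_{\rm ICL}$ are nondecreasing, which gives (2). The elasticity of $E_{\rm SFT}$ tends to $\nu$ as $N\to\infty$. As $b_6\to\infty$, that of $E_{\rm ICL}$ tends to $2\nu x/(x+b_5)$, which is close to $2\nu$ for large $x$.

**Part 2.** We use the standard monotonicity of Yosida approximations. Put $z=N^{-1/2}$ and $\lambda=z\lambda_0$. Write $\hat\theta_z$ for the estimator and let $v_z=(\theta-\hat\theta_z)/z$. Optimality gives $v_z\in\lambda_0\partial\phi(\hat\theta_z)-Z$. Monotonicity of $\partial\phi$ then gives $\langle v_z-v_{z'},\,z'v_{z'}-zv_z\rangle\ge0$. By Cauchy–Schwarz,
$$(\|v_z\|-\|v_{z'}\|)\,(z'\|v_{z'}\|-z\|v_z\|)\ge0.$$
For $z'>z$ this forces $\|v_{z'}\|\le\|v_z\|$. Hence $NE(N)=\inf_{\lambda_0}\mathbb E\|v_z\|^2$ is nondecreasing in $N$.

**Part 3.** Let $\Sigma=\operatorname{Cov}(\theta\mid Y)$. Then $E(N)=\mathbb E\operatorname{tr}\Sigma$ and $E'(N)=-\mathbb E\operatorname{tr}\Sigma^2$ (Payaró and Palomar, 2009). With a log-concave prior, the posterior is $N$-strongly log-concave, so $\Sigma\preceq I/N$ (Brascamp and Lieb, 1976). Thus $-NE'\le E$. For the two-point prior, the estimator $\operatorname{sign}(Y)$ gives $E(N)\le4e^{-N/2}$. ∎

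## Appendix B. Proofs of Results in Section 4

### B.1 Proof of Theorem 2

**Step 1: Upper bound.** Let a user's equilibrium error be $E$ and her outlay be $X=N(P_a+c_a)$. Deviating to $sN$ gives $E+X\le s^{-\alpha}E+sX$. Letting $s\uparrow1$ yields $X\le\alpha E$, that is, $X\le\gamma(E+X)$. Hence $\sum_eR_eh_e(R_e)\le\gamma\,\mathrm{SC}$.

Take any other outcome, marked with stars. Each user could copy her starred choice, so
$$\mathrm{SC}\le\mathrm{SC}^*+\sum_e\big(h_e(R_e)-h_e(R_e^*)\big)R_e^*\le\mathrm{SC}^*+\beta\gamma\,\mathrm{SC}.$$

**Step 2: Tightness.** Fix $h,x,y$ as in the definition of $\beta$. A unit mass of users has the curve $h(x)x^{1+\alpha}N^{-\alpha}/\alpha$ under two plans with zero base time. The first uses one unit of a resource with congestion function $h$ and has no operating cost. The second uses no resource and has operating cost $h(x)$.

It is an equilibrium for everyone to choose the first plan with $N=x$, at social cost $xh(x)/\gamma$. Moving a fraction $1-y/x$ to the second plan saves $y(h(x)-h(y))$. This proves Part 1, since $\beta=1$ for the unrestricted class.

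**Step 3: A fixed curve.** Suppose $N_0>0$ minimizes $E(N)+HN$, with $H>0$. Take unit mass, unit usage, $\ell=c=0$, and, for $s<1$,
$$h(R)=\frac{H\,(R-sN_0)_+}{(1-s)N_0}.$$
Choosing $N_0$ is an equilibrium, whereas assigning $sN_0$ costs $E(sN_0)$. Letting $s\uparrow1$, the price of anarchy is at least $1+HN_0/E(N_0)$. For a convex curve, every $N_0$ with $E'(N_0)<0$ arises from $H=-E'(N_0)$, and Step 1 gives the matching upper bound.

For the last claim, suppose the price of anarchy is at most $1+\alpha$ for some finite $\alpha>0$. The function $\Phi(H)=\min_N\{E(N)+HN\}$ is positive and concave, and wherever it is differentiable, $\Phi'(H)$ equals the minimizer. The bound just proved gives $H\Phi'\le\gamma\Phi$ almost everywhere. So $\Phi(H)\ge\Phi(1)H^\gamma$ for $H\le1$. But the choice $N=H^{-(1-\gamma)/2}$ gives $\Phi(H)=o(H^\gamma)$ as $H\downarrow0$, a contradiction. ∎

### B.2 Proof of Proposition 3

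Suppose masses $n_a$ of users are running the plans at the full rate. The total rates $X_a$ solve $X_aP_a=n_a$, where $R_e=\sum_aR_{a,e}X_a$. These are the optimality conditions for maximizing the concave function
$$\sum_{a:\,n_a>0}n_a\ln X_a-\sum_a\ell_aX_a-\sum_e\int_0^{R_e}h_e$$
over $X\ge0$. The maximizer is unique and satisfies $X_a\le n_a/\ell_a$. The solution map has a closed graph, so each $P_a$ is continuous in the masses.

We now follow the distributional argument of Mas-Colell (1984). Let $\bar E=\sup_t\min_aE_a(t,0)$. No best response waits longer than $\bar E$, so we let a user choose a plan and a wait $F\in[0,\bar E]$. The measures $m$ on types and actions with the given type marginal form a weakly compact convex set. Each determines running masses
$$n_a(\tau)=m\{\text{plan }a,\ r(t)\le\tau<r(t)+F\}.$$
Along a weakly convergent sequence, these masses converge for all but countably many $\tau$. By bounded convergence, $N=\int_{r}^{r+F}d\tau/P_a$ is jointly continuous in $(t,a,F,m)$. So is the user's cost after truncation at $\bar E+1$, which does not change best responses.

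Map $m$ to the set of measures with the same type marginal that minimize the integral of this cost against the loads of $m$. This correspondence has nonempty convex values and a closed graph, so the Kakutani–Fan–Glicksberg theorem gives a fixed point. By measurable selection, the fixed point is concentrated on best responses. Splitting types accordingly gives an equilibrium. ∎

### B.3 Proof of the Upper Bound in Theorem 4

Fix the minimizing $\varepsilon$ in $\Lambda_k$, and let $L=\ln(k/\varepsilon)\ge1$. We write $|\cdot|$ for Lebesgue measure.

**Lemma 8 (Shadow Latencies).** *Given bounded loads $R_e(\cdot)$, there are measurable functions $q_e\ge0$ such that, for every plan $a$, time $\tau$, and $\Delta>0$,*
$$(1-\varepsilon)^2\Delta\le\Big(\ell_a+\sum_eR_{a,e}\,q_e(\tau)\Big)\int_\tau^{\tau+\Delta}\frac{d\sigma}{P_a(\sigma)},\tag{5}$$
*and, for every resource $e$ and measurable $R'\ge0$,*
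$$\int q_eR'\le\int R'h_e(R')+L\int R_eh_e(R_e).\tag{6}$$

*Proof.* For $0<u<1$ define
$$Q_{e,u}(\tau)=\sup\big\{y\ge0:\ |\{R_e>y\}\cap[\tau,\tau+\Delta]|>u\Delta\text{ for some }\Delta>0\big\},$$
with $\sup\emptyset=0$. This function is lower semicontinuous in $(u,\tau)$. Let
$$q_e(\tau)=\int_{\varepsilon/k}^1h_e\big(Q_{e,u}(\tau)\big)\,du.$$

For (5), put $I=[\tau,\tau+\Delta]$. The decreasing rearrangement of $R_e$ on $I$, evaluated at $u\Delta$, is at most $Q_{e,u}(\tau)$. For each resource used by $a$, choose a set $B_e\subset I$ of measure $\varepsilon\Delta/k$ on which $R_e$ takes its largest values. Then $\int_{I\setminus B_e}h_e(R_e)\le\Delta\,q_e(\tau)$.

The set $G=I\setminus\bigcup_e B_e$ has measure at least $(1-\varepsilon)\Delta$, and
$$\int_GP_a\le\Delta\Big(\ell_a+\sum_eR_{a,e}q_e(\tau)\Big).$$
The Cauchy–Schwarz inequality $|G|^2\le\int_GP_a\cdot\int_I1/P_a$ now gives (5).

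For (6), we use the one-sided maximal inequality of Riesz (1932): for every measurable $B\subset\mathbb R$,
$$\big|\{\tau:\ |B\cap[\tau,\tau+\Delta]|>u\Delta\text{ for some }\Delta>0\}\big|\le|B|/u.$$
It yields $|\{Q_{e,u}>y\}|\le|\{R_e>y\}|/u$ for all $y\ge0$. The function $y\mapsto yh_e(y)$ is continuous and nondecreasing and vanishes at zero. Integrating over its level sets gives
$$\int Q_{e,u}\,h_e(Q_{e,u})\le\frac1u\int R_eh_e(R_e).$$
Monotonicity gives $h_e(Q)R'\le h_e(R')R'+h_e(Q)Q$ for all $Q,R'\ge0$. Apply this with $Q=Q_{e,u}$, and integrate over time and over $u\in[\varepsilon/k,1]$. ∎

Consider an outcome of finite cost in which users are served at the full rate and are within a factor $\kappa$ of their best responses. Apply Lemma 8 to its loads. Mark any other outcome with stars, and set
$$s=\frac{\gamma}{\kappa\Lambda_k},\qquad s'=\frac{s}{(1-\varepsilon)^2}=\frac{\gamma}{\kappa L}.$$

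**Step 1: Bound the wait after a deviation.** Let user $t$ deviate to $a=a^*(t)$ with $sN^*(t)$ samples, and suppose $N^*(t)>0$. For $\tau\in[r(t),r(t)+F^*(t)]$, choose $\Delta$ with $\int_\tau^{\tau+\Delta}1/P_a=sN^*(t)$. She finishes by time $\tau+\Delta$, so (5) gives
$$F_a(t,sN^*(t))\le F^*(t)+s'N^*(t)\Big(\ell_a+\sum_eR_{a,e}q_e(\tau)\Big).$$
Averaging over $\tau$ with density $x_t^*(\tau)/N^*(t)$ gives
$$F_a(t,sN^*(t))\le F^*(t)+s'\int x_t^*(\tau)\Big(\ell_a+\sum_eR_{a,e}q_e(\tau)\Big)d\tau.\tag{7}$$
This also holds when $N^*(t)=0$.

**Step 2: Sum over users.** By (1) and (3), every outcome satisfies
$$\int\ell_{a(t)}N(t)\,dT+\sum_e\int R_eh_e(R_e)\,d\tau\le\int F\,dT.\tag{8}$$
Integrate (7) over users, apply (6) with $R'=R_e^*$, and use (8) for both outcomes. The total wait under the deviations is at most
$$(1+s')\int F^*\,dT+s'L\cdot\mathrm{SC}.$$

**Step 3: Conclude.** The deviations multiply the starred errors by at most $s^{-\alpha}$ and do not raise the starred operating costs. Since $s\le s'\le\gamma$,
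$$s^{-\alpha}\ge1+\alpha\ln(1+1/\alpha)\ge1+\gamma\ge1+s'.$$
Therefore $\mathrm{SC}\le\kappa s^{-\alpha}\mathrm{SC}^*+\gamma\,\mathrm{SC}$. Because $K_\alpha=\gamma^{-\alpha}/(1-\gamma)$, this rearranges to $\mathrm{SC}\le\kappa^{1+\alpha}K_\alpha\Lambda_k^\alpha\,\mathrm{SC}^*$. ∎

### B.4 Proof of the Lower Bound in Theorem 4

We prescribe a pattern of latencies and let the main users respond to it. We then add a small population that makes the pattern self-consistent.

**Step 1: Parameters.** Fix an integer $b\ge10$. Put $\varepsilon=1/b$, $A=(1+5\varepsilon)^{1+\alpha}/K_\alpha$, and
$$\psi(y)=\begin{cases}1+5\varepsilon-y,&0\le y\le(1+5\varepsilon)\gamma,\\ Ay^{-\alpha},&y\ge(1+5\varepsilon)\gamma.\end{cases}$$
The two pieces meet tangentially. So $\psi$ is convex and decreasing, has exponent at most $\alpha$, and satisfies $\psi(y)+y\ge1+5\varepsilon$. Fix $M\ge2$ with $\psi(M)\le\varepsilon$ and $|\psi'(M)|\le1/2$, and let $\chi=1+2Mb$.

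Let $n$ be large. Asymptotic notation refers to $n\to\infty$ with the constants above fixed. Set
$$\delta=n^{-2-\alpha},\qquad W=b\lceil1/\delta\rceil,\qquad f=\frac bW,\qquad g=\frac1{2MW},$$
so that $g\le f\le\delta$. All plans have zero operating cost and a common base time $\ell$, where $0<\ell\le\min\{g,W^{-2n}/n\}$. For use in Theorem 6, we allow any prices in $[0,g]$.

Let $n_0=n-\lceil\sqrt n\rceil$. Define $m_j=1$ for $1\le j\le n_0$ and $m_j=(\chi/(1+\chi))^{j-n_0}$ for $j>n_0$. Then $S=\sum_{j\ge1}m_j=n_0+\chi\le n$, and
$$m_1+\dots+m_j+\chi m_j\le S\ \text{ for all }j,\qquad \sum_{j\le n}m_j=S-O(\delta).\tag{9}$$

**Step 2: Time slots and resources.** The interval $[0,1)$ is the slot of level $0$. For $j=1,\dots,n$, split each slot of level $j-1$ into $W^2$ equal children, numbered from $0$ in order. A level-$j$ slot has length $\sigma_j=W^{-2j}$, and we put $w_j=W\sigma_j$. Level-$n$ slots are called *ticks*. A slot of level $j\ge1$ is *active* if its number is below $W^2-2W$. We write $I+i$ for the $i$-th sibling after slot $I$.

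A *main resource* is a tuple $e=(G_1,\dots,G_n)$ of subsets of $\mathbb Z_W$, each of size $\varepsilon W$. Let $\mathcal E_0$ be the set of all such tuples. A level-$j$ slot is a *gap* for $e$ if its number modulo $W$ lies in $G_j$. Resource $e$ is *busy* on a tick if no slot containing that tick is a gap for $e$. On every tick, the number of busy resources is $1/\omega$, where
$$\omega=\frac1{|\mathcal E_0|(1-\varepsilon)^n}.$$
Each active slot $I$ also has a resource of its own, called its *gate*.

The *target latency* of a main resource is $1$ when it is busy. That of the gate of $I$ is $f$ on $I$ and $g$ on $I+W$. All other target latencies are $0$. The congestion functions are
$$h_e(R)=\frac{(R/\bar R_e-1)_+}{\delta},\qquad \bar R_e=\begin{cases}\omega S/(1-\delta)^2&\text{for a main resource},\\ n&\text{for a gate}.\end{cases}$$

**Step 3: Plans and cohorts.** Let $I$ be an active slot of level $j$. Let $\mathcal E_I$ consist of the main resources for which $I$ is a gap and no ancestor of $I$ is a gap. Then $|\mathcal E_I|=|\mathcal E_0|\varepsilon(1-\varepsilon)^{j-1}$. On any tick of $I+i$, with $0<i<2W$ and $i\ne W$, the fraction of $\mathcal E_I$ that is busy equals
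$$d_j=\frac{W}{W-1}(1-\varepsilon)^{n-j+1}.$$

Set
$$k_n=\big\lceil2\delta^{-2}(1-\varepsilon)^{-n}\ln(W^{2n}/\delta)\big\rceil.$$
Call a list in $\mathcal E_I^{k_n}$ *good* if, on each such tick, at least $(1-\delta)d_jk_n$ of its entries are busy. By the Chernoff bound and a union bound, a uniformly random list fails to be good with probability at most $W^{2n}\exp(-\delta^2d_jk_n/2)\le\delta$.

Each good list defines a plan. It uses $1/(d_jk_n)$ units of each entry, counted with multiplicity, and one unit of the gate of $I$. So it uses at most $k_n+1$ resources. Averaged over the good lists, the usage of a main resource $e$ is at most
$$\frac{\mathbf 1\{e\in\mathcal E_I\}}{(1-\delta)d_j|\mathcal E_I|}\le\frac{\omega}{(1-\delta)\varepsilon}\,\mathbf 1\{e\in\mathcal E_I\}.\tag{10}$$

*Cohort $I$* has mass $m_j/W$. It arrives in equal parts at the starts of the ticks of $I$, and each part is divided equally among the good lists. A member can use only the plan of her own list, and her error is $w_j\psi(N/w_j)$. The level-$j$ cohorts have total mass $(1-2/W)m_j/w_j$.

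**Step 4: Best responses to the target latencies.** We show that a member of cohort $I$ optimally stops at the end of $I+W$. Her time per sample is $f+\ell$ on $I$ and $g+\ell$ on $I+W$, because both slots are gaps for all her main resources. It is at least $1-\delta$ on the other slots before $I+2W$.

Measure time, samples, and cost in units of $w_j$. She obtains at most $\varepsilon$ samples in $I$, at most $2$ in the next $W-1$ slots, and between $M$ and $2M$ in $I+W$. Stopping at the end of $I+W$ therefore costs at most
$$\psi(M)+1+1/W+g(2M+3)\le1+2\varepsilon.$$
Every alternative is worse:

- Stopping before $I+W$ with $y$ samples costs at least $\psi(y)+(1-\delta)(y-\varepsilon)\ge(1-\delta)(1+5\varepsilon)-\varepsilon>1+2\varepsilon$.
- Within $I+W$, her cost strictly decreases, since her marginal outlay is at most $3g<|\psi'(2M+3)|$.
- From the end of $I+W$ to the start of $I+2W$, her cost strictly increases, since $1-\delta>|\psi'(M)|$.
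- Stopping later requires a wait of at least $2-1/W>1+2\varepsilon$.

Each member thus waits at least $w_j$ in the original units.

**Step 5: The cohorts' load never exceeds $\bar R_e$.** Under these responses, all loads are constant on ticks. Fix a tick and a main resource $e$, and let $J$ be the level-$j$ slot containing the tick. The only level-$j$ cohorts that can be running are $J-W,\dots,J$.

Among $J-W+1,\dots,J-1$, at most $\varepsilon W$ slots are gaps for $e$. Members of these cohorts run at rate at most $1/(1-\delta)$. By (10), together they place a load of at most $m_j\omega/(1-\delta)^2$ on $e$.

Cohorts $J$ and $J-W$ load $e$ only if $J$ is a gap for $e$. Their rates are at most $\varepsilon W$ and $2MW$, so together they add at most $\chi m_j\omega/(1-\delta)$. If $J$ is a gap for $e$, no running cohort of a finer level loads $e$.

Sum over the levels up to the first gap, or up to $n$ if there is none. By (9), the load is at most $\omega S/(1-\delta)^2=\bar R_e$. The load on a gate is at most $2M\le n$.

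**Step 6: Complete the equilibrium.** For each resource $e$ and each tick with target latency $H>0$, we add *fillers*. They arrive at the start of the tick, and their only plan uses one unit of $e$. With $P=H+\ell$, their error is
$$2\sigma_n/\alpha+2(\sigma_n-PN)_+.$$
This curve is convex and has exponent at most $\alpha$. Until the tick ends, a filler's marginal gain is $2P$ and her marginal outlay is at most $P+g\le2P$. After that she gains nothing, so stopping at the end of the tick is optimal.

Define the *deficit* as $(1+\delta H)\bar R_e$ minus the cohorts' load, and give the fillers mass $P$ times the deficit. The total load then produces latency exactly $H$. Where the target is $0$, Step 5 shows that the latency is $0$. We have an equilibrium, and its social cost satisfies
$$\mathrm{SC}\ge(1-2/W)\sum_{j\le n}m_j=(1-o(1))\,n.\tag{11}$$

**Step 7: The fillers are negligible.** Let $D$ be the time integral of $H$ times the deficit, summed over resources. Since $P\le2H$, giving the fillers no samples costs at most $4(1+1/\alpha)D$.

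A level-$j$ gate contributes at most $4nf\sigma_j$ to $D$, and there are at most $1/\sigma_j$ such gates. All gates together contribute at most $4n^2\delta=4n^{-\alpha}$.

The target loads of the busy main resources sum to $(1+\delta)S/(1-\delta)^2$ throughout $[0,1)$. During $I+1,\dots,I+W-1$, a member of cohort $I$ places total load $(P_a-\ell)/P_a\ge1-2\delta$ on busy resources. This phase lasts $(1-1/W)w_j$. The cohorts therefore supply an integrated load of at least $(1-O(\delta))\sum_{j\le n}m_j$ to busy resources. By (9), main resources contribute $O(\delta n)$ to $D$. Hence $D=O(n^{-\alpha})$.

**Step 8: The planner.** The planner gives the fillers nothing. It gives each level-$j$ cohort member $\varepsilon Sw_j$ samples, at a constant rate during the tick in which she arrives.

On each tick of $I$, the arriving mass of cohort $I$ is $m_j\sigma_n/w_j$, so its total rate is $m_j\varepsilon S$. A main resource $e$ lies in $\mathcal E_I$ for at most one slot $I$ containing the tick. By (10), its load is at most $\omega S/(1-\delta)\le\bar R_e$. Gate loads are at most $\varepsilon S\le n$. All latencies therefore vanish, and (3) holds because $\ell\le\sigma_n/n$.

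A level-$j$ member now has cost $w_j\psi(\varepsilon S)+\sigma_n\le w_j\big(A(\varepsilon S)^{-\alpha}+\delta\big)$. With Step 7,
$$\mathrm{OPT}\le S\big(A(\varepsilon S)^{-\alpha}+\delta\big)+O(n^{-\alpha})=(1+o(1))\,A\varepsilon^{-\alpha}n^{1-\alpha}.\tag{12}$$

**Step 9: Conclude.** By (11) and (12), the ratio is at least $(1-o(1))(\varepsilon n)^\alpha/A$. Also,
$$\ln k_n=n\ln\frac1{1-\varepsilon}+O(\ln n)\le\frac{\varepsilon n}{1-\varepsilon}+O(\ln n).$$
Given $k$, choose the largest $n$ with $k_n+1\le k$. Then
$$\liminf_{k\to\infty}\frac{\mathrm{PoA}_k(\alpha)}{(\ln k)^\alpha}\ge K_\alpha\,\frac{(1-\varepsilon)^\alpha}{(1+5\varepsilon)^{1+\alpha}}.$$
Letting $b\to\infty$ completes the proof of Theorem 4. ∎

## Appendix C. Proofs of Results in Section 5

### C.1 Proof of Proposition 5

For Part 1, treat the prices as operating costs. The users' total cost is then at most $\rho$ times the optimum of this modified game. In any outcome, multiply all sample sizes, or all rates, by $s=\mu^{-1/(1+\alpha)}$. The outcome remains feasible, and waits do not rise. Errors grow by a factor of at most $s^{-\alpha}=\mu^\gamma$, and payments are at most $s\mu=\mu^\gamma$ times the original operating costs. So the modified optimum is at most $\mu^\gamma\,\mathrm{OPT}$.

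For Part 2, the old equilibrium is an outcome of the enlarged game, which gives the upper bound. For tightness, take unit mass, unit usage, $\ell=c=0$, and $h(R)=\alpha(R-s)_+/(1-s)$ with $s<1$. With only the curve $\min\{N,s\}^{-\alpha}$, users choose $N=s$ at cost $s^{-\alpha}$. After adding the curve $N^{-\alpha}$, they choose $N=1$ at cost $1+\alpha$. Let $s\uparrow1$. ∎

### C.2 Proof of Theorem 6

Start from the game of Appendix B.4, whose number of plans does not depend on $\ell$. Let $\xi=g/\alpha$. For each plan, add mass $n/\xi$ of *off-peak users* who can use only that plan and have error $\xi(1+N)^{-\alpha}$.

Without congestion, the planner can serve each of them at cost $\min_N\{\xi(1+N)^{-\alpha}+\ell N\}$, which tends to zero with $\ell$. Choose $\ell$ so that their total cost is at most $n^{-\alpha}$. Neither this choice nor any best response involves a wait longer than $\xi$.

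Let these users arrive after time $2$ in finitely many batches, spaced more than $\xi$ apart. Make each batch so small that, at rate $1/\ell$, it keeps all loads below $\bar R_e$. Then (12) continues to hold.

If all prices are at most $g$, the equilibrium of Appendix B.4 persists, with the off-peak users best responding to zero latencies. Thus (11) holds.

If instead $p_a>g$ for some plan $a$, take any equilibrium, which exists by Proposition 3. The marginal gain of an off-peak user of plan $a$ is at most $\alpha\xi=g$. These users therefore take no samples, and their errors alone total $n$. So (11) holds in this case too.

Step 9 of Appendix B.4, with $b$ growing sufficiently slowly in $k$, completes the proof. ∎

### C.3 Proof of Proposition 7

Hölder's inequality gives $E^*=(\mathbb E\,v^{1/(1+\alpha)})^{1+\alpha}$, which is positive and finite. The rest is the envelope calculation used in money burning (Hartline and Roughgarden, 2008).

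Let $V(v)$ be the cost of type $v$, which we may assume finite. Let $z(v)$ be the expectation of $N^{-\alpha}$ under her chosen lottery. Any type $v'$ can copy her choice, so
$$V(v)-V(v')\ge(v-v')\,z(v).$$
Hence $z$ is nonincreasing and $V(v)\ge\int_1^vz$. Therefore
$$\mathbb E\,V\ge\int_1^\infty z(y)\,y^{-\eta}\,dy=\frac{\mathbb E[v\,z(v)]}{\eta}\ge\frac{E^*}{\eta},$$
where the last step holds because the chosen lotteries respect capacity. ∎
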